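# Uncomputable Intrinsic Optimization: Sharp Limits for Control with Action–Return Information

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can be rewarded for the mutual information between its action and a future outcome. Ma (2023) proposed a policy iteration for this objective that is meant to cover every choice of outcome, including the return. We show that for the return, and for the sequence of future rewards, no algorithm can optimize the objective even approximately. With $A$ actions, discount $\gamma$ and temperature $\eta$, the intrinsic part of the value lies between $0$ and $\Lambda=\eta\log A/(1-\gamma)$. For every small $\varepsilon>0$, it is undecidable whether the optimal value of a finite, fully observed MDP is at most $\varepsilon$ or at least $\Lambda-\varepsilon$. This holds with binary rewards and a fixed number of states. In the worst case, therefore, no algorithm improves on ignoring the intrinsic reward. Even with exact posteriors, intrinsic policy iteration has no computable iteration bound. We also determine exactly which eventually periodic windows of states and rewards give a computable optimum.

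## 1 Introduction

Discounting usually makes control problems approximable, because the distant future can be cut off at small cost. Information-seeking reinforcement learning adds the mutual information between the current action and a future sequence $\mathcal F$ to the reward. When $\mathcal F$ is the next state, value iteration still solves the problem [12]. Generative Intrinsic Optimization [13] aims at a single scheme for all futures, and names states, returns and trajectories as examples. Its Theorem 4.5 asserts convergence to the optimum for any $\mathcal F$. That theorem gives no rate, presupposes an optimal policy, and assumes that a certain series built from the iterates converges. One would like to remove these assumptions and obtain a rate, perhaps with a different algorithm.

In this paper we prove that this is impossible when $\mathcal F$ is the return or the reward sequence. The lower bound covers the whole range of the intrinsic reward, so it matches the trivial upper bound. In our instances the agent selects a message and then sets a single probability at a single state. If a given counter machine halts, a sufficiently small positive probability lets the return reveal the message. If it does not halt, every probability leaves the message almost completely hidden.

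## 2 Preliminaries

### 2.1 Notation

Fix an integer $A\ge2$ and rationals $\gamma\in(0,1)$ and $\eta>0$. An MDP has finitely many states, actions $\{0,\dots,A-1\}$, an initial state, rational transition probabilities, and rational rewards $r(s,a)\in[0,1]$. As in [13], policies $\pi(a|s)$ are stationary and randomized. Logarithms are natural.

We write $\mathrm{TV}$ for total variation distance and $B(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$ for the Hellinger affinity of finite measures. Probability measures satisfy the standard inequalities
$$1-B\le \mathrm{TV}\le\sqrt{1-B^2}.\tag{1}$$

**The objective.** Let $\mathcal I^\pi(s)$ be the mutual information between $a_t$ and $\mathcal F_t$ given $s_t=s$, under $\pi$. Define
$$J(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\bigl(r_t+\eta\,\mathcal I^\pi(s_t)\bigr),\qquad J^\star=\sup_\pi J(\pi),\qquad \Lambda=\frac{\eta\log A}{1-\gamma}.$$
Let $V$ be the optimal value without the intrinsic term. Since $0\le\mathcal I^\pi\le\log A$,
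$$V\le J^\star\le V+\Lambda.\tag{2}$$

### 2.2 Future Sequences

The *return* is $\mathcal F_t=\sum_{j\ge0}\gamma^jr_{t+j}$. For $X\subseteq\{1,2,\dots\}$ and $Y\subseteq\{0,1,\dots\}$, the *window* $(X,Y)$ is
$$\mathcal F_t=\bigl((s_{t+i})_{i\in X},\,(r_{t+j})_{j\in Y}\bigr).$$
The set $Y$ has *bounded gaps* if, for some $\kappa$, it meets every block of $\kappa$ consecutive nonnegative integers. A *long-range reward future* is either the return or a window $(\emptyset,Y)$ in which $Y$ has bounded gaps. The full reward sequence is an example.

### 2.3 Counter Machines

A two-counter machine has three kinds of instruction. It can increment a counter, branch on whether a counter is zero and decrement it if not, or halt. By Minsky's theorem [15], there is a machine for which halting from the counters $(n,0)$ is an undecidable property of $n$.

Fix such a machine. Let $T=T(n)\in\{1,2,\dots,\infty\}$ be its running time, with the convention $2^{-\infty}=0$. No computable function bounds $T(n)$ on all halting inputs, since such a bound would decide halting.

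## 3 Limits of Intrinsic Policy Iteration

We first state the reduction, and then its consequences for general algorithms and for policy iteration.

**Theorem 3.1.** *Fix a long-range reward future and $\varepsilon>0$. There are a constant $C$ and an algorithm that maps $n$ to an MDP $M_n$ with a designated state $h$. The rewards lie in $\{0,1\}$, the number of states does not depend on $n$, and the following hold.*

*(a) If $T(n)<\infty$, then $J^\star\ge\Lambda-\varepsilon$.*

*(b) Every policy with $J(\pi)>\varepsilon$ satisfies $0<\pi(1|h)<C\,2^{-T(n)}$. In particular, $J^\star\le\varepsilon$ if $T(n)=\infty$.*

Together with (2), this determines the best guarantees available to any algorithm, whatever its running time.

**Corollary 3.2.** *Fix a long-range reward future.*

*(a) Every additive error greater than $\Lambda/2$ can be guaranteed in computing $J^\star$. No error less than $\Lambda/2$ can.*

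*(b) A policy that maximizes the extrinsic reward alone satisfies $J^\star-J(\pi)\le\Lambda$. No algorithm that outputs a rational policy guarantees a smaller constant.*

Let $Q^\pi$ be the action-value function of the augmented reward, and $p^\pi(a|s,\mathcal F)$ the posterior of the action. The iteration of [13] is
$$\pi_{k+1}(a|s)\ \propto\ \exp\Bigl(Q^{\pi_k}(s,a)/\eta+\mathbb E\bigl[\log p^{\pi_k}(a|s,\mathcal F)\,\big|\,s,a\bigr]\Bigr).\tag{3}$$
The next result applies even when both terms in the exponent are supplied exactly. It also covers the natural remedy of truncating the future.

**Theorem 3.3.** *There are constants $c,C'>0$, independent of $n$, such that the following hold in $M_n$.*

*(a) Started from the uniform policy, iteration (3) has $J(\pi_k)\le\varepsilon$ for all $k\le c\,T(n)-C'$.*

*(b) If $\mathcal F_t$ is replaced by any function of $(r_t,\dots,r_{t+H-1})$ with $H\le c\,2^{T(n)}$, the optimal value is at most $\varepsilon$.*

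Thus no computable function of the MDP bounds the number of iterations, or the truncation length, needed to come within $\Lambda-3\varepsilon$ of $J^\star$. We do not claim that $M_n$ satisfies the assumptions of [13, Theorem 4.5]. Our results rule out an unconditional version of that theorem with a computable rate.

For windows, the boundary can be located exactly.

**Corollary 3.4.** *Fix a window $(X,Y)$ with $Y$ eventually periodic. If $X\ne\emptyset$ or $Y$ is finite, then $J^\star$ can be computed to any accuracy. Otherwise the limits of Corollary 3.2 apply.*

## 4 Hiding Actions in the Reward Stream

### 4.1 A Signal of Undecidable Strength

A *finite-state distribution* is the law of a word printed by a finite Markov chain with rational probabilities. The chain prints one letter per transition and stops, almost surely, on printing a terminator $\dashv$. For two such distributions $f,g$ and $y\in[0,1]$, put
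$$g_y=(1-y)g+yf,\qquad \beta(y)=B(g_y,g).$$

**Proposition 4.1.** *From $n$ one can compute finite-state distributions $f,g$, whose alphabet and numbers of states do not depend on $n$, such that:*

*(a) $1-\beta(y)^2\le y^2+y\,2^{-T}$ for all $y\in[0,1]$;*

*(b) if $T<\infty$, then $(1-\beta(y)^2)/y^2\to\infty$ as $y\downarrow0$.*

The words describe computations that may contain errors. The divergence $\chi^2=\sum_w(f(w)-g(w))^2/g(w)$ is infinite if the machine halts, and at most $1$ otherwise.

### 4.2 Storing a Message in a Phase

Two obstacles remain. First, if the state at which the agent acts records its earlier actions, the policy can signal them directly. Second, an infinite stream eventually exposes any persistent signal, however weak.

We handle both with the source in Appendix A. It has integer parameters $m\ge2$, $R\ge1$ and $D=mR^2$, and a real parameter $x\in[0,1/(4D)]$. It prints words, and occasional markers $\#$ divide these words into *gaps*.

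In a *regular gap*, the source visits a state $h$, the *hub*, once every $m$ words. At each visit it uses $f$ in place of $g$ for the next word with probability $x$, and it ends the gap with probability $x$. The message is the *phase* $b\in\mathbb Z_m$ of these visits. The hub itself stores nothing.

A *decoy gap* is short and shifts the phase by one. An observer can correct for these shifts until a regular gap happens to be as short as a decoy.

Let $\mu_b$ be the law of the printed stream when the initial phase is $b$.

**Proposition 4.2.** *For all $b\ne b'$:*

*(a) if $x=0$ or $x\ge2^{-T}$, then $\mathrm{TV}(\mu_b,\mu_{b'})\le6m/\sqrt R$;*

*(b) if $T<\infty$, then $\mathrm{TV}(\mu_b,\mu_{b'})\to1$ as $x\downarrow0$.*

Informally, each gap reveals information of order $x(1+\chi^2)$ about the phase, and makes the observer lose track with probability of order $xR^2$. The parameter $x$ cancels from this comparison, so the outcome depends only on whether $\chi^2$ is large.

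### 4.3 From the Source to an MDP

In $M_n$, the first few actions select the phase, the rewards spell out the stream, and the policy at the hub sets $x$. Without the initial actions, the same construction gives a result on labelled MDPs, whose states carry observable labels.

**Corollary 4.3.** *Fix $\varepsilon\in(0,1)$. Consider a labelled MDP with two initial distributions and only one state at which the action matters. It is undecidable whether the supremum, over stationary policies, of the total variation distance between the two laws of the label sequence equals $1$ or is at most $\varepsilon$.*

## 5 Related Work

**Information about the future.** The objective and iteration (3) are due to Ma [13]. Leibfried et al. [12] prove convergence of value iteration for the next-state objective. The return-conditional posterior comes from hindsight credit assignment [9]. Arumugam et al. [3] propose action–return information as a measure of the difficulty of credit assignment, for finite horizons and quantized returns. Akshay et al. [17] show that entropy objectives on state distributions cannot be approximated in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. We know of no earlier uncomputability result for the objective studied here.

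**Undecidability in stochastic systems.** Many planning problems under partial observation are undecidable [14], although discounted values remain approximable. The capacity of finite-state channels cannot be approximated [7]. Those reductions optimize over input sequences of unbounded length, whereas ours rests on one real parameter.

The closest results concern labelled chains. Their total variation distance can be approximated [5], although its strict threshold problem is undecidable [10]. Kiefer and Tang [11] show that it is decidable whether some stationary policy *attains* distance one. By Corollary 4.3, the supremum cannot even be approximated. Chistikov et al. [6] prove that boundedness of the likelihood ratio of two chains is undecidable. An unbounded ratio need not give infinite $\chi^2$, so we need a separate construction.

**Techniques.** Checking counter updates through exponential weights goes back to Freivalds [8], and a related encoding for weighted automata appears in [2]. The normalization of weighted models in Appendix B is standard [1]. The quadratic detectability of a rare perturbation, with $\chi^2$ as its coefficient, underlies the square-root law of covert communication [4, 16]. Appendix C uses a Hellinger version of Doeblin's minorization argument.

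## 6 Conclusion

The choice of future decides whether intrinsic control can be solved at all. A window containing one future state has a computable optimum. For the return or the reward sequence, the trivial guarantee is the best possible. Our lower bounds use stationary policies and exactly observed outcomes, as in [13]. They leave open the corresponding question for history-dependent policies.

## A Pseudocode of the Source

A *g-word* is a fresh independent sample from $g$, including its terminator. An *f-word* is defined likewise. Phases are represented by $0,\dots,m-1$.

```
Algorithm 1. Input: initial phase b
repeat forever:
    toss a fair coin
    heads (decoy gap):
        draw d uniformly from {m, ..., m+D-1}
        print d g-words, then #
        b <- (b - d + 1) mod m
    tails (regular gap):
        print b g-words
        HUB: do exactly one of the following
            probability 1-2x: print m g-words; go to HUB
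            probability x:    print one f-word, then m-1 g-words; go to HUB
            probability x:    draw j uniformly from {0, ..., m-1}
                              print j g-words, then #
                              b <- (-j) mod m
```

## B Proof of Proposition 4.1

**Words and defects.** The control graph of the machine has increment, decrement and zero edges, with at most two edges leaving each instruction. Let $\Delta_e\in\mathbb Z^2$ be the effect of edge $e$ on the counters. A *path* is an edge sequence $e_1,\dots,e_\ell$ from the start instruction to the halting instruction, chosen without regard to the counter values. Note that $\ell\ge1$. Put $\bar c_i=(n,0)+\sum_{j\le i}\Delta_{e_j}$.

Let $W$ be the regular language of words
$$w=v_0\,e_1\,v_1\cdots e_\ell\,v_\ell\dashv .$$
Here $e_1,\dots,e_\ell$ is a path, and the $v_i=(c_i^1,c_i^2,u_i,p_i,q_i)$ are arbitrary vectors of nonnegative integers. Each vector is written in unary, using five letters in a fixed order. Call $w$ *true* if its path is the actual run on input $n$, and *false* otherwise.

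Write $c_i=(c_i^1,c_i^2)$ and $N=u_0$. The word has $6\ell+4$ integer *defects*. The four initial defects are the entries of
$$c_0-(nu_0,0),\qquad p_0,\qquad q_0-u_0.$$
The six defects of step $i$ are the entries of
$$c_i-c_{i-1}-u_{i-1}\Delta_{e_i},\quad u_i-u_{i-1},\quad p_i-p_{i-1}-1,\quad q_i-q_{i-1}+p_i,\quad \zeta_i.$$
Here $\zeta_i=c^j_{i-1}$ if $e_i$ is a zero edge for counter $j$, and $\zeta_i=0$ otherwise. Let $E=E(w)$ be the sum of the absolute values of all defects. A word is determined by its path, $N$ and its defects.

The counters are thus stored in units of $N$, while the registers $p$ and $q$ force $N$ to be large on long paths.

**Lemma B.1.** *Every false word has $E\ge1$. At most $2^{77E}$ false words have a given value of $E$.*

*Proof.* Summing defects gives $|u_i-N|\le E$. Summing again gives
$$|c_i^j-N\bar c_i^j|\le(\ell+1)E.$$
Let $e_i$ be the first edge that departs from the actual run. There are two cases.

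- It is a zero edge for counter $j$ and $\bar c^j_{i-1}\ge1$. In this case $c^j_{i-1}=\zeta_i\le E$.
- It is a decrement edge for counter $j$ and $\bar c^j_i=-1$. In this case we use $c_i^j\ge0$.

In both cases $N\le(\ell+2)E$.

Next, $p_i\ge i-E$, so
$$0\le q_\ell\le N+E-\sum_{i=1}^\ell p_i\le N+(\ell+1)E-\frac{\ell(\ell+1)}2.$$
Hence $\ell(\ell+1)/2\le(2\ell+3)E\le5\ell E$. It follows that $\ell+1\le10E$, $E\ge1$ and $N\le30E^2$.

For a given $E$, there are fewer than $2^{10E}$ paths and at most $31E^2\le2^{5E}$ values of $N$. For each path, the number of defect vectors is at most
$$2^E\binom{6\ell+3+E}{E}\le2^{6\ell+3+2E}\le2^{62E}.$$
Multiplying these bounds proves the lemma. ∎

**Weights.** Put $\lambda=2^{80}$ and
$$\Psi(w)=\prod_{\text{defects }\xi}\frac{\lambda^{\xi}+\lambda^{-\xi}}2.$$
Then $\Psi(w)\ge2^{79E(w)}$, and Lemma B.1 gives
$$\sum_{w\text{ false}}\frac1{\Psi(w)}\le1.\tag{4}$$
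If $T<\infty$, every $N\ge T(T+1)/2$ yields a true word with
$$c_i=N\bar c_i,\qquad u_i=N,\qquad p_i=i,\qquad q_i=N-i(i+1)/2.$$
All its defects vanish, so $\Psi=1$. Therefore
$$T<\infty\ \Longrightarrow\ \sum_{w\in W}\frac1{\Psi(w)}=\infty.\tag{5}$$

The function $\Psi$, extended by zero outside $W$, is computed by a finite automaton with positive rational transition weights. To see this, expand the product as a sum over one sign for each defect. Regard the initial defects as step $0$.

While reading $v_i$, the automaton remembers $e_i$, a guess for the next edge or terminator, and guessed signs for steps $i$ and $i+1$. These data determine the integer coefficient of each coordinate of $v_i$ in the signed sum of the defects. Each unary letter receives weight $\lambda$ raised to its coefficient. Constant terms and the factors $1/2$ are charged to the edge letters and the terminator. The automaton also checks its edge guesses and membership in $W$.

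Accepting runs on $w$ then correspond to choices of signs, and their weights sum to $\Psi(w)$. The input $n$ affects only the weights. We may assume one initial state, of weight one, and one final state, entered on $\dashv$.

**Normalization.** On $W$, define
$$f_0(w)=\rho^{|w|},\qquad g_0(w)=\rho^{2|w|}\Psi(w).$$
Both functions are computed by weighted automata. Choose a rational $\rho>0$ so small that, in both automata, the weights leaving each state sum to at most $1/2$. Words of length $t$ then have total weight at most $2^{-t}$.

Delete the states that cannot reach the final state. The total weights $Z(s)$ of all runs from $s$ to the final state are positive and solve a nonsingular rational linear system. Multiply the weight of each transition $s\to s'$ by $Z(s')/Z(s)$. This produces Markov chains generating $\hat f=f_0/Z_f$ and $g=g_0/Z_g$, where $Z_f$ and $Z_g$ are the total masses.

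With $K_0=Z_g/Z_f^2$, we have $\hat f^2/g=K_0/\Psi$ on $W$. Define the finite-state distribution
$$f=(1-\omega)g+\omega\hat f,\qquad \omega=(1+K_0+1/Z_f+1/Z_g)^{-1}.$$
True words have more than $T$ letters, and there are none if $T=\infty$. Together with (4), this gives
$$\sum_{\text{false}}\frac{(f-g)^2}{g}\le\omega^2(K_0+1)\le1,\qquad
\sum_{\text{true}}|f-g|\le\omega\Bigl(\frac1{Z_f}+\frac1{Z_g}\Bigr)2^{-T}\le2^{-T}.\tag{6}$$
If $T<\infty$, then (5) gives $\chi^2=\omega^2\bigl(K_0\sum_W1/\Psi-1\bigr)=\infty$.

**The affinity.** We have $1-\beta\le1-\beta^2\le2(1-\beta)$, and
$$2(1-\beta(y))=\sum_W(\sqrt{g_y}-\sqrt g)^2=\sum_W\frac{y^2(f-g)^2}{(\sqrt{g_y}+\sqrt g)^2}.$$
Each term is at most $y^2(f-g)^2/g$, and also at most $y|f-g|$. Apply the first bound to false words and the second to true words. Then (6) proves (a).

Fatou's lemma gives $\liminf_{y\downarrow0}2(1-\beta(y))/y^2\ge\chi^2/4$, which proves (b). ∎

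## C Proof of Proposition 4.2

If $x=0$, the stream consists of a geometric number of decoy gaps followed by infinitely many independent $g$-words. Its law does not depend on $b$.

Assume from now on that $x>0$, so that every gap ends almost surely. Put
$$y=\frac{x}{1-x},\qquad \tau=\frac{1-\beta(y)^2}{y}.$$
A gap is a tuple $\mathbf w=(w_1,\dots,w_d)$ of words, with length $d=d(\mathbf w)$. Let $U$ be the law of a decoy gap, and $C_b$ the law of a regular gap started in phase $b$.

A regular gap has length $d=b+mK+j$, with $K\ge0$ and $0\le j<m$. The next phase is therefore $b-d$ after a regular gap, and $b-d+1$ after a decoy.

**Lemma C.1.** *For $b\ne b'$,*
$$1-x-\tau\le B(C_b,C_{b'})\le\frac1{1+\tau}.$$
*Moreover, $C_b\ge(xR^2/2)\,U$ for every $b$.*

*Proof.* Under $C_b$, a length $d\ge b$ has probability $(x/m)(1-x)^K$, where $K=\lfloor(d-b)/m\rfloor$. Given $d$, the words are independent. Those at positions $b+1+mi$ with $0\le i<K$ have law $g_y$, and the others have law $g$.

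Suppose $b<b'$. The two sets of $g_y$-positions are disjoint. With $z=\sqrt{1-x}\,\beta(y)$, we obtain
$$B(C_b,C_{b'})=\frac xm\sum_{d\ge b'}z^{\lfloor(d-b)/m\rfloor+\lfloor(d-b')/m\rfloor}.$$
For $d=b'+mK+j$ with $0\le j<m$, the exponent is $2K$ or $2K+1$. Since $1-z^2=x(1+\tau)$, it follows that
$$\frac z{1+\tau}\le B(C_b,C_{b'})\le\frac1{1+\tau}.$$
Using $z\ge z^2=1-x(1+\tau)$ gives the stated lower bound.

If $m\le d<m+D$, then $d\ge b$ and $K\le D$. Also $(1-x)g_y\ge(1-2x)g$ and $(1-2x)^D\ge1/2$. Hence
$$C_b(\mathbf w)\ge\frac x{2m}\prod_ig(w_i)=\frac{xD}{2m}U(\mathbf w)=\frac{xR^2}2U(\mathbf w).$$
For all other lengths, $U(\mathbf w)=0$. ∎

**Proof of (a).** Let $x\ge2^{-T}$. Proposition 4.1 gives $\tau\le y+2^{-T}\le3x$. By Lemma C.1, with indices modulo $m$,
$$\bigl\|\sqrt{C_b}-\sqrt{C_{b+1}}\bigr\|_2^2\le8x.$$
Put $\alpha=xR/2$, so that $\alpha\le1/R$ and $\alpha U\le C_{b+1}/R$. The measure $\widetilde C=C_{b+1}-\alpha U$ is nonnegative and has mass $1-\alpha$. Summing over the support of $U$,
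$$\bigl\|\sqrt{C_{b+1}}-\sqrt{\widetilde C}\bigr\|_2^2\le\sum\frac{(\alpha U)^2}{C_{b+1}}\le\frac\alpha R.$$
Since $8x=16\alpha/R$, the last two bounds give
$$B(C_b,\widetilde C)=1-\frac\alpha2-\frac12\bigl\|\sqrt{C_b}-\sqrt{\widetilde C}\bigr\|_2^2\ge1-\frac\alpha2-\frac{17\alpha}R.\tag{7}$$
We also have
$$B((1-\alpha)U,U)=\sqrt{1-\alpha}\ge1-\frac\alpha2-\frac{\alpha^2}2\ge1-\frac\alpha2-\frac\alpha R.\tag{8}$$

For a measure $\nu$ on gaps, let $[\nu;i]$ be the measure on streams that chooses the first gap $\mathbf w$ according to $\nu$ and continues with law $\mu_{i-d(\mathbf w)}$. The stream determines its first gap, so
$$B([\nu;i],[\nu';i'])=\sum_{\mathbf w}\sqrt{\nu(\mathbf w)\nu'(\mathbf w)}\;B\bigl(\mu_{i-d(\mathbf w)},\mu_{i'-d(\mathbf w)}\bigr).\tag{9}$$
Algorithm 1 gives $2\mu_b=[C_b;b]+[U;b+1]$. Split this identity for two adjacent phases:
$$\begin{aligned}
2\mu_b&=[C_b;b]+[(1-\alpha)U;b+1]+[\alpha U;b+1],\\
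2\mu_{b+1}&=[\widetilde C;b+1]+[U;b+2]+[\alpha U;b+1].
\end{aligned}$$
The last terms coincide. By Cauchy–Schwarz, the affinity of two sums is at least the sum of the termwise affinities.

Let $B_*=\min_iB(\mu_i,\mu_{i+1})$, and choose $b$ attaining this minimum. Equations (7)–(9) give
$$2B_*\ge\Bigl(2-\alpha-\frac{18\alpha}R\Bigr)B_*+\alpha.$$
Since $\alpha>0$, we obtain $B_*\ge(1+18/R)^{-1}\ge1-18/R$. By (1), adjacent phases are within total variation distance $6/\sqrt R$. The triangle inequality proves (a).

**Proof of (b).** Record the first $t$ gaps together with their types, regular or decoy. The record determines every change of phase. Two sources that start in distinct phases and produce the same record therefore remain in distinct phases.

By Lemma C.1, given any common record, the laws of the next type and gap have affinity at most
$$\frac12+\frac1{2(1+\tau)}=1-\frac{\tau}{2+2\tau}.$$
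By induction, the laws of the full records have affinity at most $\exp(-t\tau/(2+2\tau))$.

An observer of the stream can guess that a gap is a decoy exactly when $d<m+D$. This guess fails only on a short regular gap. Each length has $C_b$-probability at most $x/m$, so the failure probability per gap is at most $(m+D)x/(2m)\le Dx$. Using (1),
$$\mathrm{TV}(\mu_b,\mu_{b'})\ge1-\exp\Bigl(-\frac{t\tau}{2+2\tau}\Bigr)-2tDx.$$

Fix $\sigma>0$ and take $t=\lceil\sigma/x\rceil$. Proposition 4.1(b) gives $\tau/x\to\infty$ as $x\downarrow0$. Hence
$$\frac{t\tau}{2+2\tau}\ge\frac{\sigma\min(\tau,1)}{4x}\to\infty.$$
The lower limit of the total variation distance is thus at least $1-2D\sigma$. Letting $\sigma\downarrow0$ proves (b). ∎

## D Proof of Theorem 3.1

**Lemma D.1.** *If the $A$ conditional laws of $\mathcal F$ given the action are pairwise within total variation distance $\delta$, then $I(a;\mathcal F)\le A\delta\log A$.*

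*Proof.* Let $p_a$ be their densities with respect to a common measure. Then
$$\int\min_ap_a\ge1-\sum_a\int(p_0-p_a)_+\ge1-A\delta.$$
So $\mathcal F$ can be generated by tossing a coin independent of $a$ and, with probability at least $1-A\delta$, sampling from a law that does not depend on $a$. Revealing the coin can only increase the information, which is then at most $A\delta\log A$. ∎

**Parameters.** Put $Q_{\max}=(1+\eta\log A)/(1-\gamma)$. Choose the following, none of which depends on $n$:

- an integer $L\ge1$ with $\gamma^LQ_{\max}\le\varepsilon/2$, and $m=A^L$;
- a number $\delta>0$ with $A\delta\Lambda\le\varepsilon/2$;
- an integer $R$ with $6m/\sqrt R\le\delta$, and $D=mR^2$;
- an integer $\kappa$ with $\gamma^\kappa<1/2$ which, in the window case, also bounds the gaps of $Y$.

**Construction.** Implement Algorithm 1 as a finite chain that prints exactly one letter per transition. Its states hold the program position, bounded counters, the phase where it is needed, and the state of a word generator.

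Choices that print nothing are merged with adjacent transitions. The fair coin and the decoy length are drawn when the preceding $\#$ is printed, or as part of the initial distribution. The choices at the hub are drawn together with the first letter printed after it. The phase is overwritten when a regular gap ends, so the hub is a single state $h$. Only the transitions out of $h$ depend on $x$, and they are affine in $x$.

Encode the letters by distinct binary strings of equal length, and repeat each bit $\kappa$ times. Give the states of the chain reward $0$. Replace each transition by a path of new states whose rewards spell the code of its letter.

All actions have the same effect in these states, except at $h$. There, action $1$ uses the probabilities for $x=1/(4D)$, and every other action uses those for $x=0$. A policy therefore runs the source with
$$x=\frac{\pi(1|h)}{4D}.$$

Finally, prepend an $A$-ary tree with zero rewards, rooted at the initial state. The first $L$ actions are the base-$A$ digits of the initial phase. The last of these actions leads to the initial distribution of the chain for that phase. This defines $M_n$, and its number of states does not depend on $n$.

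**The future is equivalent to the stream.** Consider a tree state at depth $t<L$. The future $\mathcal F_t$ is a fixed function of the stream, and we claim that it also determines the stream.

The $i$-th encoded bit $o_i$ occupies $\kappa$ consecutive times starting at a deterministic time $t_i>t$, and $t_{i+1}\ge t_i+\kappa$. In the window case, each such block meets $t+Y$, so every bit is observed. The return is a fixed positive multiple of $\sum_io_i\gamma^{t_i}$. Since $\sum_{j>i}\gamma^{t_j}<\gamma^{t_i}$, the bits can be recovered from it one after another.

**Proof of (a).** Act uniformly in the tree and let $\pi(1|h)\downarrow0$. By Proposition 4.2(b), pairwise tests identify the initial phase from the stream with error probability tending to zero. The phase determines the actions taken in the tree. By Fano's inequality, $\mathcal I^\pi(s)\to\log A$ at every tree state. All other contributions to $J$ are nonnegative, so
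$$J^\star\ge(1-\gamma^L)\Lambda\ge\Lambda-\varepsilon.$$

**Proof of (b).** Suppose $x=0$ or $x\ge2^{-T}$. At a tree state, the law of the stream given the action is a mixture of the $\mu_b$. By Proposition 4.2(a), any two such mixtures are within total variation distance $\delta$. Lemma D.1 applies at every tree state, and therefore
$$J(\pi)\le A\delta\Lambda+\gamma^LQ_{\max}\le\varepsilon.\tag{10}$$
Thus $J(\pi)>\varepsilon$ forces $0<x<2^{-T}$. This is (b) with $C=4D$. ∎

## E Proof of Theorem 3.3

**(a)** If $\pi_k$ has full support, Bayes' rule gives
$$\mathbb E\bigl[\log p^{\pi_k}(a|s,\mathcal F)\,\big|\,s,a\bigr]=\log\pi_k(a|s)+D_{\mathrm{KL}}\bigl(p^{\pi_k}(\mathcal F|s,a)\,\|\,p^{\pi_k}(\mathcal F|s)\bigr).$$
This quantity lies in $[\log\pi_k(a|s),0]$, and $0\le Q^{\pi_k}\le Q_{\max}$. The numerator in (3) is therefore at least $\pi_k(a|s)$, and the normalizer is at most $Ae^{Q_{\max}/\eta}$. By induction, all iterates have full support and
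$$\pi_k(1|h)\ge A^{-1}\bigl(Ae^{Q_{\max}/\eta}\bigr)^{-k}.$$
For suitable $c$ and $C'$, the right side is at least $C2^{-T}$ whenever $k\le cT-C'$. Theorem 3.1(b) then gives $J(\pi_k)\le\varepsilon$.

**(b)** At a tree state, the truncated future is a function of the first $H$ letters. If $x=0$ or $x\ge2^{-T}$, the proof of (10) applies unchanged.

Otherwise, couple the source to the source with $x=0$ and the same initial phase. The first $H$ letters involve at most $H$ choices at the hub, so they differ with probability at most $2xH$. The law at $x=0$ does not depend on the phase. Hence the laws of the first $H$ letters under any two phases are within distance $4H2^{-T}$. Decreasing $c$ so that $c\le\delta/4$, we obtain (10) again. ∎

## F Proofs of the Corollaries

**Corollary 3.2.** Linear programming computes $V$ and a deterministic policy attaining it. By (2), the estimate $V+\Lambda/2$ has error at most $\Lambda/2$, and this estimate can be computed to any precision. The policy has $J(\pi)\ge V\ge J^\star-\Lambda$.

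Suppose an algorithm estimates $J^\star$ within $\Lambda/2-2\varepsilon$ for some $\varepsilon>0$. On $M_n$, its output is at least $\Lambda/2+\varepsilon$ if the machine halts, and at most $\Lambda/2-\varepsilon$ otherwise. This decides halting, a contradiction.

Suppose an algorithm outputs a rational policy with loss at most $\Lambda-3\varepsilon$. Run it on $M_n$ and let $p=\pi(1|h)$. If the machine halts, then $J(\pi)\ge2\varepsilon$, so $p>0$ and $T<\log_2(C/p)$. We can therefore decide halting by answering no when $p=0$, and otherwise simulating $\lceil\log_2(C/p)\rceil$ steps. This is again a contradiction. ∎

**Corollary 3.4.** Suppose $X\ne\emptyset$, and let $i=\min X$. Given $s_{t+i}$, the states and rewards from time $t+i$ onward are independent of the earlier trajectory. The window can thus be replaced by
$$\bigl(s_{t+i},\,(r_{t+j})_{j\in Y,\ j<i}\bigr)$$
without changing $\mathcal I^\pi$. In both positive cases we may therefore assume that the window is finite.

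The joint law of $(a_t,\mathcal F_t)$ given $s_t$ then has finitely many entries, each a rational polynomial in $\pi$. Moreover, $J(\pi)$ is the initial-state entry of
$$(\mathrm{Id}-\gamma P_\pi)^{-1}(r_\pi+\eta\,\mathcal I^\pi),$$
where $P_\pi$ and $r_\pi$ are the transition matrix and mean reward under $\pi$. So $J$ is computable and has a computable modulus of continuity on the compact set of policies. A finite grid search approximates $J^\star$ to any accuracy.

In the remaining case, $X=\emptyset$ and $Y$ is infinite and eventually periodic. Then $Y$ has bounded gaps, and Corollary 3.2 applies. ∎

**Corollary 4.3.** Take $m=2$ and $R\ge144/\varepsilon^2$ in the construction of Appendix D, and omit the tree. Label each state by its reward, and use the initial distributions of the two phases. The label sequence and the stream determine each other. By Proposition 4.2, the supremum is $1$ if $T(n)<\infty$, and at most $\varepsilon$ otherwise. ∎
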